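\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{open}[theorem]{Open Question}
\newtheorem{claim}{Claim}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\Risk}{\mathrm{Risk}}
\newcommand{\Enc}{\mathrm{Enc}}
\newcommand{\eps}{\varepsilon}

\title{The Sample Complexity of Noisy Gradient Descent\\ in Stochastic Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Livni (2024) proved that full-batch Gradient Descent (GD) can suffer excess risk $\Omega(\min\{d/m,1\}\cdot\min\{\eta\sqrt T,1\})$ in non-smooth Stochastic Convex Optimization. Here $d$ is the dimension, $m$ is the sample size, $\eta$ is the learning rate, and the number of iterations $T$ is at most of order $d^3$. The proof needs exact gradients. We prove the same bound, with no upper limit on $T$, when every gradient is perturbed by Gaussian noise of standard deviation $\sigma$ per coordinate, and we find the noise level at which the bound stops holding. For $T=m$, $\eta=1/\sqrt m$ and $m^{1/2+\Omega(1)}\le d\le m$, this level is $\sigma=\Theta(1/\sqrt{m\log m})$. In linear dimension we determine the whole transition. For $\eta=1/\sqrt T$ and $m^{\Omega(1)}\le T\le m$, the worst-case excess risk is
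\[
T^{-\frac12(1-\sigma_c/\sigma)_+^2+o(1)},\qquad \sigma_c=\frac1m\sqrt{\frac{T}{\log T}},
\]
for every fixed ratio $\sigma_c/\sigma$. The lower bounds come from a convex Lipschitz loss on which noisy GD evaluates a Boolean circuit of size linear in the dimension.
\end{abstract}

\section{Introduction}

In Stochastic Convex Optimization (SCO), a learner sees $m$ random convex Lipschitz functions and tries to minimize their expectation. Some algorithms solve this problem with a sample size that does not depend on the dimension $d$, while a minimizer of the empirical risk may fail completely \cite{shalev}. SCO is therefore a useful model for asking which features of an algorithm protect it from overfitting. For a worst-case Empirical Risk Minimizer (ERM) the excess risk is $\tilde\Theta(d/m+1/\sqrt m)$, by the lower bound of Feldman \cite{feldman} and the upper bound of Carmon, Livni and Yehudayoff \cite{carmon}.

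A sequence of works placed Gradient Descent (GD) on this scale. Bassily, Feldman, Guzm\'an and Talwar \cite{bassily} bounded its generalization gap by $O(\eta\sqrt T+\eta T/m)$, where $\eta$ is the learning rate and $T$ is the number of iterations. Amir, Koren and Livni \cite{amir} showed that the term $\eta\sqrt T$ is needed in exponential dimension, and Schliserman, Sherman and Koren \cite{schliserman} showed it in polynomial dimension. Livni \cite{livni} reached linear dimension with the bound
\begin{equation}\label{eq:livni}
\Omega\left(\min\left\{\frac dm,1\right\}\cdot\min\left\{\eta\sqrt{\min\{d^3,T\}},1\right\}\right).
\end{equation}
Thus, with its usual hyperparameters, GD is as bad as a worst-case ERM. More recently, Burla and Livni \cite{burla} treated long training. They proved a lower bound of $\Omega(\min\{\sqrt{\eta T/m^{1.5}},1\})$ for $d=6m$ and $\eta T>\sqrt m$.

Both results in linear dimension concern exact gradients, and the proof of \eqref{eq:livni} relies heavily on this. It stores the entire sample in one real coordinate, and it controls the gradients only at the finitely many points that the exact algorithm can visit. So it leaves open whether a tiny random perturbation removes the overfitting. Such perturbations are common: they appear in Langevin methods and in private optimization \cite{bst}, and they are known to yield generalization bounds when large enough (see, e.g., \cite{li}). The lower bound of Amir, Carmon, Koren and Livni \cite{fullbatch} does cover noisy GD, and in fact all full-batch methods, but its dimension is exponential in $m$.

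We show that the overfitting survives a large amount of noise. Suppose that each coordinate of each gradient receives independent $N(0,\sigma^2)$ noise. Informally, for $\eta\le1/\sqrt T$ and up to a logarithmic factor in the condition (see Theorem~\ref{thm:main}),
\[
\sigma\lesssim\min\left\{\frac{\sqrt T}{m},\frac1{\sqrt d}\right\}
\quad\Longrightarrow\quad
\text{excess risk of noisy GD}=\Omega\left(\min\left\{\frac dm,1\right\}\cdot\eta\sqrt T\right).
\]
For $d=m=T$, the noise vector may have norm of order $1/\sqrt{\log m}$. This is nearly the Lipschitz constant, and it is far more than the sampling error $1/\sqrt m$ of the gradient at a fixed point. The case $\sigma=0$ gives \eqref{eq:livni} without the cap $d^3$.

We also show that the threshold $\sqrt T/m$ is the right one. In linear dimension, with the standard learning rate, our lower and upper bounds have the same exponent throughout the transition, including the constant in the critical noise level (Theorem~\ref{thm:exact}).

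\section{Background}

Let $\W$ be the Euclidean unit ball of $\R^d$ and let $\mathcal Z$ be a finite set. A \emph{loss} is a function $f:\R^d\times\mathcal Z\to\R$ that is convex and $1$-Lipschitz in its first argument. A \emph{first order oracle} for $f$ is a measurable choice of subgradients $\mathcal O_z(w)\in\partial f(w,z)$. We write $[a]_+=(a)_+=\max\{a,0\}$ and $[k]=\{1,\dots,k\}$. Logarithms are natural.

\subsection*{Learning}
The learner receives a sample $S=(z_1,\dots,z_m)$, drawn i.i.d.\ from a distribution $D$ on $\mathcal Z$. The population and empirical risks are
\[
F(w)=\E_{z\sim D}f(w,z),\qquad F_S(w)=\frac1m\sum_{i=1}^mf(w,z_i).
\]
The \emph{excess risk} of $w$ is $F(w)-\min_\W F$. It is at least $F(w)-F(0)$.

\subsection*{Noisy Gradient Descent}
Given $\eta>0$, $T\in\mathbb N$ and $\sigma\ge0$, noisy GD starts from $w_0=0$ and computes, for $t=1,\dots,T$,
\begin{equation}\label{eq:gd}
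w_t=\Pi\left[w_{t-1}-\eta\left(\frac1m\sum_{i=1}^m\mathcal O_{z_i}(w_{t-1})+\xi_t\right)\right],\qquad \xi_t\sim N(0,\sigma^2I_d).
\end{equation}
Here $\Pi$ is the projection onto $\W$, and the $\xi_t$ are independent of each other and of $S$. Ordinary GD is the case $\sigma=0$. For $0\le s<T$ we denote the suffix averages by
\[
\bar w_s=\frac1{T-s}\sum_{t=s+1}^Tw_t .
\]
The standard output is $\bar w_0$, and $\bar w_{T-1}$ is the last iterate. For given $d,m,\eta,T,\sigma$, the worst-case expected excess risk is
\[
\Risk=\sup_{\mathcal Z,D,f,\mathcal O}\ \E\Big[F(\bar w_0)-\min_\W F\Big].
\]

\section{Main Result}

\begin{theorem}\label{thm:main}
There are universal constants $c,C>0$ such that the following holds. Let $d,m\ge C$ and $\bar d=\min\{d,m\}$. Let $T\ge C\log\bar d$, $\eta>0$ and
\begin{equation}\label{eq:noise}
0\le\sigma\le\frac{c}{\sqrt{\log(\bar dT)}}\cdot\min\left\{\frac{\sqrt T}{m},\ \frac1{\sqrt d\,\max\{1,\eta\sqrt T\}}\right\}.
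\end{equation}
Then there are a distribution $D$ and a loss $f$ on $\R^d$ such that, for every first order oracle, with probability at least $1/2$ all suffix averages of noisy GD satisfy
\[
F(\bar w_s)-F(0)\ge c\cdot\min\left\{\frac dm,1\right\}\cdot\min\left\{\eta\sqrt T,1\right\}.
\]
\end{theorem}

At $\sigma=0$, Theorem~\ref{thm:main} removes the cap $d^3$ from \eqref{eq:livni}. This matters mainly for $d<m$, where the bound of \cite{burla} does not apply. The theorem does not cover horizons $T<C\log\bar d$. For these the cap is inactive, so \eqref{eq:livni} already gives the noiseless bound.

The next result shows that somewhat more noise prevents overfitting. Its proof, in Appendix~\ref{app:upper}, is a short combination of known tools: the nonnegative Bregman decomposition of \cite{carmon}, and the change of measure used in R\'enyi differential privacy \cite{mironov}.

\begin{theorem}\label{thm:upper}
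For any $d,m,T\ge1$ and $\eta,\sigma>0$, let
\[
\mu=\frac{\sqrt T}{m\sigma},\qquad \eps=\frac2{\eta T}+\frac{\eta(4+\sigma^2d)}2+\frac2{\sqrt m},\qquad \ell=\Big[\log\frac6\eps\Big]_+ .
\]
Then
\[
\Risk\le6\exp\left(-\tfrac12\big(\sqrt{2\ell}-\mu\big)_+^2\right)\le\eps\, e^{\mu\sqrt{2\ell}} .
\]
\end{theorem}

In linear dimension our construction attains this bound, up to a factor of $T^{o(1)}$.

\begin{theorem}\label{thm:exact}
Fix $a\in(0,1]$ and $\gamma>0$. Let $m\to\infty$ with $m^a\le T\le m$ and $m\le d\le m^2/T$, and set
\[
\eta=\frac1{\sqrt T},\qquad \sigma=\frac{\sigma_c}{\gamma},\qquad\text{where }\ \sigma_c=\frac1m\sqrt{\frac T{\log T}} .
\]
Then
\[
\Risk=T^{-\frac12(1-\gamma)_+^2+o(1)} .
\]
\end{theorem}

So for $\sigma\le\sigma_c$ the noise gives no polynomial improvement at all. Above $\sigma_c$ the exponent follows a parabola, which approaches the optimization rate $T^{-1/2}$ as $\gamma\to0$. When the dimension is smaller than the sample size, we locate the threshold up to a constant factor.

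\begin{corollary}\label{cor:threshold}
Fix $a\in(0,1/2]$. Let $m$ be large, $T=m$, $\eta=1/\sqrt m$ and $m^{1/2+a}\le d\le m$. For a universal constant $c'>0$,
\begin{align*}
\Risk&\ge c'\cdot\frac dm&&\text{if }\ 0\le\sigma\le\frac{c'}{\sqrt{m\log m}},\\
\Risk&\le7m^{-a/2}\cdot\frac dm&&\text{if }\ \frac{2/a}{\sqrt{m\log m}}\le\sigma\le\frac1{\sqrt m}.
\end{align*}
\end{corollary}

The first line is a special case of Theorem~\ref{thm:main}. For the second line, note that $6/\sqrt m\le\eps\le7/\sqrt m$, so $2\ell\le\log m$, and that $\mu\le\frac a2\sqrt{\log m}$. Theorem~\ref{thm:upper} then gives $\Risk\le7m^{-1/2+a/2}$.

\subsection{Discussion}

\paragraph{Noise as a remedy.}
Take $d=m=T$ and $\eta=1/\sqrt m$. Theorem~\ref{thm:upper} with $\sigma=\sqrt{\log m/m}$ gives $\Risk=O(\log m/\sqrt m)$, which is optimal up to the logarithm. By Theorem~\ref{thm:main}, reducing this noise by a factor of order $\log m$ brings the risk back to $\Omega(1)$. The upper bound is a privacy argument: it treats all $T$ noisy gradients as public, in the spirit of \cite{dwork}. Theorem~\ref{thm:exact} shows that this loses nothing in the exponent, although the loss is convex and only the averaged iterate is returned.

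\paragraph{Low dimension.}
For $d$ polynomially smaller than $m$, Corollary~\ref{cor:threshold} gives the order of the threshold but not the shape of the transition.
\begin{open}
Let $T=m$, $\eta=1/\sqrt m$ and $d=m^{a}$ with $1/2<a<1$. What is the exponent of $\Risk$ as a function of $\sigma_c/\sigma$?
\end{open}

\paragraph{Large noise.}
The second term in \eqref{eq:noise} keeps the noise vector shorter than the Lipschitz constant, and keeps its partial sums from pushing the iterate out of $\W$. It is the smaller term when $dT\gg m^2$, and we have no matching upper bound there.
\begin{open}
What is the worst-case risk of noisy GD when $1/\sqrt d\ll\sigma\ll\sqrt T/m$?
\end{open}

\section{Technical Overview}

We describe the construction for $d\approx m=T$ and $\eta=1/\sqrt T$. The description is informal. Lemmas~\ref{lem:circuit} and~\ref{lem:reduce} state what we prove.

The outer structure comes from earlier work. As in \cite{feldman}, there are $k$ rare examples, and every $v\in\{0,1\}^k$ has a codeword in an error correcting code. Example $i$ has a large loss near the codewords with $v_i=1$ and no loss near the others. GD overfits if it reaches the codeword of the vector that marks the examples \emph{absent} from $S$. As in \cite{amir,schliserman,livni,burla}, a linear term writes the sample into the iterate. We use one coordinate per example, as \cite{burla} do. The new difficulty is to turn this noisy record into a codeword using only convex terms.

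Earlier constructions select the codeword with one maximum over exponentially many candidates. This is sensitive to noise, because candidates that differ in one example have almost the same value. We instead compute the codeword gate by gate, and remove the noise at every gate. Gradient dynamics have been used to simulate circuits for non-convex objectives \cite{abbe,fearnley}. Here the objective must be convex, and the total gradient must have norm at most one.

\subsection*{Storing a bit in an oscillation}
Rescale so that the step size is $1$. For a large constant $B$, consider the convex function $y^2/2+B[|y|-1]_+$. A gradient step with noise $\zeta$ maps
\[
y\ \longmapsto\ \begin{cases}\zeta&|y|<1,\\ -B\,\mathrm{sign}(y)+\zeta&|y|>1.\end{cases}
\]
So there are two stable behaviours: rest near $0$, and oscillation between $\pm B$. In both, the quadratic term erases the previous noise at each step. The oscillation exists only because a finite step overshoots the kink, which is also the source of the instability of non-smooth GD in \cite{bassily}. We give each bit two such coordinates, one for each value, as in dual-rail logic.

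\subsection*{Gates that act in one direction}
The term $[20|y'|+20|y''|-2y-30B]_+$ is convex, and it is active only when both $y'$ and $y''$ oscillate. It then pushes $y$ by $2$, which starts an oscillation of $y$. It also pushes $y'$ and $y''$, but that only reinforces oscillations that already exist. Hence information moves forward through the circuit.

A circuit of size $O(k)$ fits within the Lipschitz bound if we scale gradients by $b\approx1/\sqrt k$. The gates then tolerate $\sigma\approx b/\sqrt{\log(kT)}$. This is why we need an encoder of linear size. Finally, each output bit pushes one more coordinate with force $b/\sqrt T$ for most of the run. Together these coordinates form a codeword of norm about $\eta b\sqrt{kT}\approx\eta\sqrt T$.

\subsection*{Reading the sample}
The coordinate of an absent example drifts by $\eta/m$ per step, relative to that of an example that appears once. Over the whole run the signal-to-noise ratio is $\mu=\sqrt T/(m\sigma)$. We \emph{flag} an example if its coordinate crosses a threshold before a deadline. If $\mu\gg\sqrt{\log m}$, exactly the absent examples are flagged, and this gives Theorem~\ref{thm:main}.

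For smaller $\mu$ there are errors. A flagged example that belongs to $S$ pushes the iterate away from the codeword. The writing force is $1/\sqrt T$, so we can afford to flag a $1/\sqrt T$ fraction of $S$. This puts the threshold at $\sqrt{\log T}$ standard deviations. An absent example then crosses it with probability about $\exp(-\frac12(\sqrt{\log T}-\mu)_+^2)$, which is the rate in Theorem~\ref{thm:exact}.

\subsection{The encoding circuit}

A \emph{circuit} is a directed acyclic graph whose nodes are $k$ inputs, identified with $[k]$, and gates. Each gate has two arguments, which may be the same node, and computes an arbitrary Boolean function of them. A set $J$ of gates is designated as the outputs. The following lemma is a direct consequence of \cite{spielman,hkp}. See Section~\ref{sec:circuit}.

\begin{lemma}\label{lem:circuit}
There are universal constants $\rho\in(0,1)$ and $C_0,\Delta\ge1$ such that for every $k\ge2$ there is a circuit, computing a map $\Enc:\{0,1\}^k\to\{0,1\}^J$ with $n=|J|\ge k$, that has the following properties.
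\begin{enumerate}
\item It has at most $C_0k$ nodes and depth at most $C_0\log k$. Each node is used as an argument at most $\Delta$ times.
\item There is a directed path from every input to every output.
\item If $u\ne v$, then $\Enc(u)$ and $\Enc(v)$ differ in at least $\rho n$ positions.
\end{enumerate}
\end{lemma}

\subsection{Reduction to a membership test}

Our main lemma reduces overfitting to a question about $k$ random walks. For $k\le m$, let $D_k$ be the distribution on $\{0,1,\dots,k\}$ that gives mass $1/m$ to each $i\in[k]$ and the remaining mass to $0$. Let $m_i$ be the number of times $i$ appears in $S\sim D_k^m$. We call $i\in[k]$ \emph{absent} if $m_i=0$. For $m\ge2$, a standard calculation (Appendix~\ref{app:counts}) gives
\begin{equation}\label{eq:counts}
\Pr\Big[\sum_{i=1}^km_i^2>40k\Big]\le\frac1{20},\qquad
\Pr\Big[\text{fewer than }\frac k8\text{ examples are absent}\Big]\le\frac{16}k .
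\end{equation}
For $\delta\in(0,1/4]$ and a universal constant $K$, set $r=\min\{\eta\sqrt T,1\}$, $t_0=\lceil(1-3\delta)T\rceil$ and
\begin{equation}\label{eq:params}
b=\frac{\delta r}{K\eta\sqrt{kT}}=\frac{\delta}{K\sqrt k\max\{1,\eta\sqrt T\}},\qquad
\lambda=\min\left\{\frac1{\sqrt T},\frac{1-\delta}{mb}\right\},\qquad
\nu=\frac{2\sigma}b\sqrt{\log(kT)} .
\end{equation}
For $i\in[k]$ and $0\le t\le T$, define
\[
P_t(i)=\lambda(1-m_i)t+Z_t[i],\qquad Z_t=-\frac1b\sum_{t'=1}^t\xi_{t'},
\]
where $Z_t[i]$ is the $i$th coordinate of $Z_t$. Given two thresholds $\theta^-<\theta^+$, let
\[
A=\{i\in[k]:P_{t_0}(i)\ge\theta^+\},\qquad A'=\{i\in[k]:\max_{t\le T}P_t(i)\ge\theta^-\}.
\]
In the construction, all examples in $A$ will be flagged, and no example outside $A'$ will be.

\begin{lemma}\label{lem:reduce}
There is a universal constant $K\ge320$ for which the following holds. Suppose that $\delta\in(0,1/4]$, $\theta^->0$, $\theta^+>\theta^-+8\nu$, and
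\begin{equation}\label{eq:hyp}
K\le k\le\min\{m,d/K\},\qquad T\ge\frac{K\log k}{\delta^2},\qquad\nu\le\frac{\delta^2}K,\qquad\eta\sigma\sqrt{dT}\le\frac1{20}.
\end{equation}
Then there are a loss $f$ on $\R^d\times\{0,\dots,k\}$ and an event $\Ev$, determined by $S\sim D_k^m$ and the noise, with $\Pr[\Ev]\ge0.9$. On $\Ev$ we have $|Z_t[i]|\le\nu\sqrt T$ for all $i\in[k]$ and $t\le T$. Moreover, if $\Ev$ holds, $A\neq\emptyset$ and
\begin{equation}\label{eq:few}
\sum_{i\in A'}m_i\le\frac{\delta^2r}{K^2\eta T}\cdot m,
\end{equation}
then for every first order oracle and every $s<T$,
\[
F(\bar w_s)-F(0)\ge\frac{\delta^4r}{K^2}\cdot\frac{|A|}m .
\]
\end{lemma}

\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:exact}}

We first derive the two theorems from Lemma~\ref{lem:reduce} and Theorem~\ref{thm:upper}, and then prove the lemmas.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\delta=1/4$ and $k=\lfloor\bar d/K\rfloor$. If $C$ is large, then $k\ge\bar d/(2K)$ and the first two conditions in \eqref{eq:hyp} hold. By \eqref{eq:noise} and \eqref{eq:params},
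\[
\nu=8K\sigma\sqrt{k\log(kT)}\max\{1,\eta\sqrt T\}\le8Kc,\qquad
\frac{\nu mb}{\sqrt T}=\frac{2\sigma m\sqrt{\log(kT)}}{\sqrt T}\le2c,\qquad
\eta\sigma\sqrt{dT}\le c .
\]
So, if $c$ is small, the other two conditions in \eqref{eq:hyp} hold, and also $\nu\le\lambda\sqrt T/100$.

Choose $\theta^-=\lambda T/10$ and $\theta^+=\lambda T/5$. Then $\theta^+-\theta^->8\nu$. On $\Ev$ we have $|Z_t[i]|\le\lambda T/100$. If $m_i\ge1$, then $P_t(i)\le\lambda T/100<\theta^-$ for all $t$, so $i\notin A'$. Thus the left side of \eqref{eq:few} is zero. If $m_i=0$, then $P_{t_0}(i)\ge\lambda T/4-\lambda T/100\ge\theta^+$, so $i\in A$. By \eqref{eq:counts}, with probability at least $0.85$ the event $\Ev$ holds and $|A|\ge k/8$. In that case Lemma~\ref{lem:reduce} gives
\[
F(\bar w_s)-F(0)\ge\frac{rk}{4^4\cdot8K^2m}\ge\frac{1}{4^6K^3}\cdot\frac{\bar d}m\cdot r .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
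We have $\mu=\gamma\sqrt{\log T}$ and $\sigma^2d\le1/(\gamma^2\log T)\to0$. Hence $\eps=\Theta(T^{-1/2})$ and $2\ell=\log T+O(1)$, and Theorem~\ref{thm:upper} gives the upper bound.

For the lower bound, define
\[
\Gamma_\delta=\frac{\big(1+\delta-\gamma(1-4\delta)\big)_+}{\sqrt{1-3\delta}},
\]
which tends to $(1-\gamma)_+$ as $\delta\to0$. Fix any $\delta\in(0,1/4]$ with $\Gamma_\delta^2\le3/2$, and let $k=\lfloor m/\log m\rfloor$. Here $r=1$ and $b=\delta/(K\sqrt k)$. Since $T\le m$,
\[
\nu^2=\frac{4K^2\sigma^2k\log(kT)}{\delta^2}\le\frac{8K^2}{\delta^2\gamma^2\log T}\to0,\qquad \eta\sigma\sqrt{dT}=\sigma\sqrt d\to0 .
\]
So \eqref{eq:hyp} holds for large $m$. Also $1/(mb)=o(1/\sqrt m)$, so $\lambda=(1-\delta)/(mb)$ for large $m$. The walks $Z_t[i]$ are independent of each other and of $S$, and their steps have standard deviation $\bar\sigma=\sigma/b$. Set
\[
\theta^-=\bar\sigma\sqrt{T\log T},\qquad\theta^+=(1+\delta)\theta^- .
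\]
Then $\lambda T=(1-\delta)\gamma\theta^-$. Since $\nu=2\bar\sigma\sqrt{\log(kT)}=o(\theta^-)$, we have $\theta^+>\theta^-+8\nu$ for large $m$.

\emph{Examples in the sample.} Condition on $S$. If $m_i\ge1$, then $P_t(i)\le Z_t[i]$. The maximal inequality for Gaussian random walks gives
\[
\Pr[i\in A'\mid S]\le\exp\left(-\frac{(\theta^-)^2}{2\bar\sigma^2T}\right)=\frac1{\sqrt T}.
\]
Hence $\E\sum_{i\in A'}m_i\le k/\sqrt T$. The right side of \eqref{eq:few} equals $\delta^2m/(K^2\sqrt T)$. By Markov's inequality, \eqref{eq:few} fails with probability at most $K^2k/(\delta^2m)\to0$.

\emph{Absent examples.} Given $S$, the absent examples belong to $A$ independently, each with probability
\[
\pi=\Pr\left[N(0,1)\ge\frac{\theta^+-\lambda t_0}{\bar\sigma\sqrt{t_0}}\right]\ge\Pr\left[N(0,1)\ge\Gamma_\delta\sqrt{\log T}\right]=T^{-\Gamma_\delta^2/2-o(1)} .
\]
Here we used $t_0\ge(1-3\delta)T$ and $(1-\delta)(1-3\delta)\ge1-4\delta$. As $\Gamma_\delta^2\le3/2$ and $T\le m$, we have $k\pi\to\infty$. By \eqref{eq:counts} and Chebyshev's inequality, $|A|\ge k\pi/16$ with probability $1-o(1)$.

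So all conditions of Lemma~\ref{lem:reduce} hold together with probability at least $0.9-o(1)$. The excess risk is never negative, and $\log m=T^{o(1)}$. Therefore, for large $m$,
\[
\Risk\ge\frac12\cdot\frac{\delta^4}{K^2}\cdot\frac{k\pi}{16m}\ge T^{-\Gamma_\delta^2/2-o(1)} .
\]
Letting $\delta\to0$ completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:circuit}}\label{sec:circuit}

We use two published results.
\begin{itemize}
\item Spielman \cite{spielman}: there is a family of binary codes with constant rate and constant relative distance, whose message lengths form a geometric progression, that can be encoded by circuits of fan-in two, linear size and logarithmic depth.
\item Hoover, Klawe and Pippenger \cite{hkp}: a circuit of fan-in two with $N$ nodes, depth $h$ and $n$ outputs can be converted, by inserting copying gates, into an equivalent circuit of fan-out two with $O(N+n)$ nodes and depth $O(h+\log n)$.
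\end{itemize}
Take the first code of the family whose message length is at least $k$, and fix the surplus message bits to zero. (A zero is computed by the gate $u_1\oplus u_1$.) Pass each output through its own copying gate, and apply the second result. We regard a unary gate as a gate with two equal arguments. This gives properties 1 and 3, and $n\ge k$ because the map is injective.

To obtain property 2, add a balanced binary tree that computes the parity of all inputs, and a balanced tree of copying gates that makes $n$ copies of this parity. Replace each output by a new gate whose arguments are the old output and its own copy of the parity, and which returns its first argument. This adds $O(k)$ nodes, $O(\log k)$ depth and $O(1)$ uses per node. \qed

\subsection{Proof of Lemma~\ref{lem:reduce}}

Fix the circuit of Lemma~\ref{lem:circuit}. Throughout, $K$ is large enough in terms of $\rho$, $C_0$ and $\Delta$. Set
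\[
B=400(\Delta+1),\qquad\varphi=\frac1{\sqrt T},\qquad\beta=\frac{\rho\delta^2\sqrt T}{20},\qquad\kappa=\frac\delta{2b\sqrt{2n}} .
\]

\paragraph{Coordinates and scaling.}
We use coordinates $p_i,q_i,o_i$ for each $i\in[k]$, two coordinates $y_j^0,y_j^1$ for each node $j$, and two coordinates $x_j^0,x_j^1$ for each output $j\in J$. We call $y_j^0,y_j^1$ the \emph{rails} of $j$. In total there are at most $7C_0k\le d$ \emph{used} coordinates, and $p_1,\dots,p_k$ are the first $k$ coordinates of $\R^d$. The loss will be
\[
f(w,z)=\eta b^2\,\Psi\left(\frac w{\eta b},z\right),
\]
where $\Psi$ depends only on the used coordinates. Then $\partial f(w,z)=b\,\partial\Psi(w/(\eta b),z)$. In terms of $X=w/(\eta b)$, the recursion \eqref{eq:gd} without projection reads
\begin{equation}\label{eq:scaled}
X(t+1)\in X(t)-\frac1m\sum_{i=1}^m\partial\Psi(X(t),z_i)+\zeta_{t+1},\qquad\zeta_t=-\frac{\xi_t}b,\qquad X(0)=0 .
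\end{equation}
We put $\zeta_0=0$, so that $Z_t=\sum_{t'\le t}\zeta_{t'}$. We write $\zeta_t[\cdot]$ and $Z_t[\cdot]$ for individual coordinates.

\paragraph{The loss.}
Let $H$ be the Huber function, with $H(y)=y^2/2$ for $|y|\le2B$ and $H(y)=2B|y|-2B^2$ otherwise. The numbers $\theta_0,\theta_1>0$ and $\omega\in(0,1)$ are chosen below. Let $\Psi_0$ be the sum of the following terms.
\begin{itemize}
\item \emph{Memory.} For each node $j$:
\[ H(y_j^0)+H(y_j^1)+B\big[\max\{|y_j^0|,|y_j^1|\}-1\big]_+ .\]
\item \emph{Gate.} For each gate $j$ with arguments $j',j''$ and Boolean function $g_j$, and each $(a,a')\in\{0,1\}^2$:
\[ \big[20|y_{j'}^{a}|+20|y_{j''}^{a'}|-2y_j^{g_j(a,a')}-30B\big]_+ .\]
\item \emph{Write.} For each $j\in J$ and $a\in\{0,1\}$:
\[ \big[20|y_j^a|-\varphi x_j^a-10B\big]_+ .\]
\item \emph{Clock.} For each $i\in[k]$:
\[ H(o_i)+B|o_i-\omega|+\big[20|o_i|-\varphi q_i-10B\big]_+ .\]
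\item \emph{Read.} For each $i\in[k]$:
\[ \big[p_i-4y_i^1-\theta_1\big]_++\big[q_i-2y_i^0-\theta_0\big]_+ .\]
\end{itemize}
All these terms are convex and nonnegative, and $\Psi_0(0)=kB\omega$. Next we define a variant of Feldman's function that works for codewords of any amplitude. For $u\in\{0,1\}^k$ and $z\in[k]$, let
\[
L_u(x)=\sum_{j\in J}\Big(\rho\,x_j^{\Enc(u)_j}-x_j^{1-\Enc(u)_j}\Big),\qquad
G(x,z)=\kappa\Big[\max_{u:\,u_z=1}L_u(x)-3n\beta\Big]_+ .
\]
With the conventions $p_0=0$ and $G(x,0)=0$, define
\[
\Psi(X,z)=\Psi_0(X)+\lambda\Big(mp_z-\sum_{i=1}^kp_i\Big)+G(x,z).
\]
The linear term has mean zero under $D_k$. Its empirical gradient in the coordinate $p_i$ is $\lambda(m_i-1)$.

The function $f$ is convex, and we check that it is $1$-Lipschitz. Every entry of every subgradient of $\Psi_0$ is at most $3B+40\Delta+28\le4B$ in absolute value. So $\Psi_0$ contributes at most $4Bb\sqrt{7C_0k}\le\delta/2$ to the Lipschitz constant of $f$. The entries of the subgradients of $G$ are at most $\kappa$ in absolute value, so $G$ contributes at most $b\kappa\sqrt{2n}=\delta/2$. The gradient of the linear term has squared norm $\lambda^2(m^2-2m+k)$ if $z\ne0$, and $\lambda^2k$ if $z=0$. Both are at most $\lambda^2m^2$, so this term contributes at most $b\lambda m\le1-\delta$.

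For $v\in\{0,1\}^k$, let $\chi(v)$ be the vector with $\chi(v)_j^a=1$ if $a=\Enc(v)_j$, and $\chi(v)_j^a=0$ otherwise. Then $L_v(\chi(v))=\rho n$. For $u\ne v$, property 3 of Lemma~\ref{lem:circuit} gives $L_u(\chi(v))\le\rho n-\rho n=0$. Also $|L_u(x)|\le2n\|x\|_\infty$. Consequently, whenever $h\ge0$ and $\|x-h\chi(v)\|_\infty\le\beta$,
\begin{equation}\label{eq:feldman}
\begin{cases}G(\cdot,z)\text{ vanishes in a neighbourhood of }x&\text{if }v_z=0,\\ G(x,z)\ge\kappa n(\rho h-5\beta)&\text{if }v_z=1.\end{cases}
\end{equation}

\paragraph{The event $\Ev$.}
Let $\Ev$ be the event that all of the following hold.
\begin{enumerate}
\item On every used coordinate and for all $t\le T$, $|\zeta_t[\cdot]|\le\nu$ and $|Z_t[\cdot]|\le\nu\sqrt T$.
\item For all $t\le T$, the restriction of $\eta\sum_{t'\le t}\xi_{t'}$ to the unused coordinates has norm at most $1/2$.
\item $\sum_{i=1}^km_i^2\le40k$.
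\end{enumerate}
By the Gaussian tail bound and a union bound, the first item fails with probability at most $28C_0kT\cdot(kT)^{-2}\le0.01$. By Doob's inequality, the second fails with probability at most $4\eta^2\sigma^2dT\le0.01$. Together with \eqref{eq:counts}, this gives $\Pr[\Ev]\ge0.9$.

\paragraph{Flags and switching times.}
For $i\in[k]$ and $0\le t\le T$, define
\[
Q_t(i)=\varphi\,(t-1)_++Z_t[q_i],\qquad U_t(i)=P_t(i)-4\zeta_t[y_i^1],\qquad U_t'(i)=Q_t(i)-2\zeta_t[y_i^0].
\]
These variables depend only on the sample and the noise. Choose
\[
\theta_1\in(\theta^-+4\nu,\ \theta^+-4\nu),\qquad\theta_0\in\Big(\big(1-\tfrac52\delta\big)\sqrt T,\ \big(1-\tfrac32\delta\big)\sqrt T\Big)
\]
so that almost surely $U_t(i)\ne\theta_1$ and $U'_t(i)\neq\theta_0$ for all $i$ and $t$. This is possible because a random variable has at most countably many atoms. We remove the exceptional null set from $\Ev$, and work on $\Ev$ from now on. Let
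\[
\tau_i=\min\{t:\ U_t(i)>\theta_1\text{ or }U'_t(i)>\theta_0\},\qquad v_i=\mathbf 1\{U_{\tau_i}(i)>\theta_1\},\qquad v=(v_1,\dots,v_k).
\]
By \eqref{eq:hyp}, $\varphi\le\delta\sqrt T/8$ and $|U_t'(i)-\varphi t|\le\varphi+3\nu\sqrt T\le\delta\sqrt T/4$. So $U'_t(i)<\theta_0$ for $t\le t_0$, and $U_t'(i)>\theta_0$ for $t=\lfloor(1-\delta)T\rfloor$. In particular $\tau_i$ is well defined, and
\begin{equation}\label{eq:flags}
\tau:=\max_{i\in[k]}\tau_i\le(1-\delta)T,\qquad A\subseteq\{i\in[k]:v_i=1\}\subseteq A' .
\end{equation}
For the first inclusion, $i\in A$ implies $U_{t_0}(i)>\theta_1$. Hence $\tau_i\le t_0$, and at that time $U'(i)$ has not crossed $\theta_0$. For the second, $v_i=1$ implies $P_{\tau_i}(i)>\theta_1-4\nu>\theta^-$.

For a gate $j$ with arguments $j',j''$, define recursively
\[
v_j=g_j(v_{j'},v_{j''}),\qquad\tau_j=\max\{\tau_{j'},\tau_{j''}\}+2 .
\]
By Lemma~\ref{lem:circuit}, every output $j\in J$ satisfies
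\begin{equation}\label{eq:sync}
v_j=\Enc(v)_j,\qquad\tau\le\tau_j\le\tau+2C_0\log k .
\end{equation}

\paragraph{The trajectory.}
Call a number \emph{low} if its absolute value is at most $5$, and \emph{high} if its absolute value is in $[0.9B,1.1B]$. Let $h_t=\varphi\,(t-\tau)_+$. The next claim is proved in Appendix~\ref{app:traj}.

\begin{claim}\label{clm:traj}
Suppose that $\Ev$ and \eqref{eq:few} hold. Then every solution of \eqref{eq:scaled} satisfies the following for all $0\le t\le T$.
\begin{enumerate}
\item[(a)] Let $j$ be a node. If $t\le\tau_j$, then $y_j^a(t)=\zeta_t[y_j^a]$ for both $a$. If $t=\tau_j+1$, then both rails are low and $|y_j^{v_j}(t)|>\max\{1,|y_j^{1-v_j}(t)|\}$. If $t\ge\tau_j+2$, then $y_j^{v_j}(t)$ is high and $y_j^{1-v_j}(t)$ is low.
\item[(b)] If $t\ge1$, then $o_i(t)$ is high for every $i\in[k]$.
\item[(c)] For every $i\in[k]$, the differences $M_t(i)=P_t(i)-p_i(t)$ and $M'_t(i)=Q_t(i)-q_i(t)$ vanish if $t\le\tau_i$, and in general
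\[
0\le M_t(i)\le(2+m_i)\sqrt T+5B,\qquad 0\le M'_t(i)\le2\sqrt T+5B .
\]
\item[(d)] $\|x(t)-h_t\chi(v)\|_\infty\le\beta$.
\end{enumerate}
\end{claim}

On $\Ev$ we have $|P_t(i)|\le(2+m_i)\sqrt T$ and $|Q_t(i)|\le2\sqrt T$. So the claim implies
\begin{equation}\label{eq:ranges}
|p_i(t)|\le2(2+m_i)\sqrt T+5B,\qquad|q_i(t)|\le4\sqrt T+5B,\qquad\|x(t)\|_\infty\le2\sqrt T,
\end{equation}
and the coordinates $y$ and $o$ are at most $1.1B$ in absolute value. Since $\sum_im_i^2\le40k$, the used part of $X(t)$ has norm at most $C_1\sqrt{kT}$, where $C_1$ depends only on $B$ and $C_0$. After multiplication by $\eta b$, this is at most $C_1\delta r/K\le1/2$. The unused part of $\eta bX(t)$ has norm at most $1/2$ by the definition of $\Ev$. Thus the unprojected iterates stay in $\W$, and $w_t=\eta bX(t)$ for all $t\le T$, for every oracle.

\paragraph{The population risk.}
Let $\bar x$ and $\bar h$ be the averages of $x(t)$ and $h_t$ over $s<t\le T$. By part (d), $\|\bar x-\bar h\chi(v)\|_\infty\le\beta$. The sequence $h_t$ is nondecreasing, so by \eqref{eq:flags},
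\[
\bar h\ge\frac1T\sum_{t=1}^Th_t\ge\frac{\varphi(T-\tau)^2}{2T}\ge\frac{\delta^2\sqrt T}2 .
\]
For each $i\in A$ we have $v_i=1$. So \eqref{eq:feldman} and $n\ge k$ give
\[
\eta b^2G(\bar x,i)\ge\eta b^2\kappa n\cdot\frac{\rho\delta^2\sqrt T}4=\frac{\rho\delta^3\eta b\sqrt{nT}}{8\sqrt2}\ge\frac{\rho\delta^4r}{12K}.
\]
The functions $\Psi_0$ and $G$ are nonnegative, and the linear term has mean zero. Therefore
\[
F(\bar w_s)\ge\frac{|A|}m\cdot\frac{\rho\delta^4r}{12K},\qquad F(0)=\eta b^2kB\omega .
\]
Choose $\omega$ so small that $F(0)\le\rho\delta^4r/(24Km)$. If $A\ne\emptyset$, then
\[
F(\bar w_s)-F(0)\ge\frac{\rho\delta^4r}{24K}\cdot\frac{|A|}m\ge\frac{\delta^4r}{K^2}\cdot\frac{|A|}m .
\]
This proves Lemma~\ref{lem:reduce}. \qed

\appendix

\section{Proof of Claim~\ref{clm:traj}}\label{app:traj}

We use induction on $t$. At $t=0$ all coordinates are zero and the claim holds. Assume it holds at times $0,\dots,t$, where $t<T$. Then \eqref{eq:ranges} holds at these times, and every rail is low or high. We have $\nu\le1/4$ and $B\ge400$.

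A subgradient of a sum of finite convex functions is a sum of subgradients, so we may treat the terms separately. We call a hinge $[\,\cdot\,]_+$ \emph{active} if its argument is positive, and \emph{inactive} if its argument is negative. An inactive hinge contributes nothing to the step.

\paragraph{Step 1: the active hinges.}
The following statements hold at each of the times $0,\dots,t$. We write them for time $t$.

\emph{Gate hinges.} If both argument rails are high, the argument of the hinge is at least $36B-2.2B-30B>0$. Otherwise it is at most $22B+100+2.2B-30B<0$. By (a), the hinge of gate $j$ indexed by $(a,a')$ is therefore active if $t\ge\tau_j$ and $(a,a')=(v_{j'},v_{j''})$, and inactive otherwise.

\emph{Write hinges.} We have $|\varphi x_j^a|\le2$. So the hinge is active if $y_j^a$ is high, and inactive if it is low. That is, it is active exactly when $a=v_j$ and $t\ge\tau_j+2$.

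\emph{Clock hinges.} We have $|\varphi q_i|\le4+5B\le6B$. By (b), the hinge is active for $t\ge1$, since $18B-6B-10B>0$. It is inactive at $t=0$.

\emph{Read hinges.} For $t\le\tau_i$, parts (a) and (c) show that the two arguments equal $U_t(i)-\theta_1$ and $U'_t(i)-\theta_0$, and neither is zero. So both hinges are inactive for $t<\tau_i$. At $t=\tau_i$, the first is active if $v_i=1$. If $v_i=0$, the first is inactive and the second is active. For $t>\tau_i$ we use only that any subgradient of a read hinge is the gradient of its argument times a number in $[0,1]$.

\paragraph{Step 2: part (a).}
Fix a node $j$. All rails lie in $[-2B,2B]$, where $H'(y)=y$, so the Huber term cancels the current value of each rail. Hence
\begin{equation}\label{eq:rail}
y_j^a(t+1)=-(\mathrm{mem}^a+\mathrm{out}^a)\,\mathrm{sign}\big(y_j^a(t)\big)+\mathrm{in}^a+\zeta_{t+1}[y_j^a],
\end{equation}
where the three contributions are as follows.
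\begin{itemize}
\item $\mathrm{mem}^a$ comes from the memory hinge. By (a), this hinge is inactive for $t\le\tau_j$. For $t>\tau_j$ it is active, and the maximum is attained only by rail $v_j$. So $\mathrm{mem}^a=B$ if $t>\tau_j$ and $a=v_j$, and $\mathrm{mem}^a=0$ otherwise.
\item $\mathrm{out}^a$ comes from the gate and write hinges that contain $|y_j^a|$. By Step 1, it is zero unless $y_j^a(t)$ is high. Each gate has at most one active hinge, so $0\le\mathrm{out}^a\le20(\Delta+1)=B/20$.
\item $\mathrm{in}^a\in[0,4]$ comes from the hinges of gate $j$ if $j$ is a gate, and from the read hinges if $j$ is an input. By Step 1, both values are zero for $t<\tau_j$. At $t=\tau_j$, the pair $(\mathrm{in}^{v_j},\mathrm{in}^{1-v_j})$ is one of $(2,0)$, $(4,0)$ and $(4,2)$.
\end{itemize}
If $t<\tau_j$, then \eqref{eq:rail} gives $y_j^a(t+1)=\zeta_{t+1}[y_j^a]$ for both $a$.

If $t=\tau_j$, then $y_j^a(t+1)$ is within $1/4$ of $\mathrm{in}^a$. So both rails are low, and rail $v_j$ exceeds both $1$ and the absolute value of the other rail.

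If $t>\tau_j$, then $|y_j^{1-v_j}(t+1)|\le4+1/4$, which is low. Also $B-5\le|y_j^{v_j}(t+1)|\le B+B/20+5$, which is high. This proves (a) at time $t+1$.

\paragraph{Step 3: parts (b) and (c).}
Since $o_i(0)=0<\omega$, we have $o_i(1)=B+\zeta_1[o_i]$. For $t\ge1$ we have $|o_i(t)|\ge0.9B>\omega$, so
\[
o_i(t+1)=-(B+20)\,\mathrm{sign}(o_i(t))+\zeta_{t+1}[o_i].
\]
In both cases the new value is high. This proves (b).

The linear term and the noise change $p_i$ by exactly $P_{t+1}(i)-P_t(i)$. The only other term that contains $p_i$ is its read hinge. So $M_{t+1}(i)-M_t(i)\in[0,1]$, and this difference is zero for $t<\tau_i$. It can be positive only if $p_i(t)\ge\theta_1+4y_i^1(t)\ge-4.4B$. In that case
\[
M_{t+1}(i)\le P_t(i)+4.4B+1\le(2+m_i)\sqrt T+5B .
\]
Similarly, by Step 1, the clock hinge and the noise change $q_i$ by exactly $Q_{t+1}(i)-Q_t(i)$. The same argument, with $|Q_t(i)|\le2\sqrt T$, gives the statement for $M'_{t+1}(i)$. This proves (c).

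\paragraph{Step 4: part (d).}
By (d) and \eqref{eq:feldman}, at times $0,\dots,t$ the function $G(\cdot,z)$ has a nonzero subgradient only if $z\in[k]$ and $v_z=1$. By \eqref{eq:flags}, such $z$ lie in $A'$. We have $\kappa\le K\eta\sqrt T/r$, since $n\ge k$. So by \eqref{eq:few}, the total contribution of $G$ to any one coordinate of $x$ over these steps is at most
\[
T\kappa\cdot\frac1m\sum_{i\in A'}m_i\le\frac{\delta^2\sqrt T}K\le\frac\beta3
\]
in absolute value. The total contribution of the noise is at most $\nu\sqrt T\le\beta/3$.

By Step 1 and \eqref{eq:sync}, the write hinges contribute a total of $\varphi\,(t+1-\tau_j-2)_+\,\chi(v)_j^a$ to the coordinate $x_j^a$. By \eqref{eq:sync} and \eqref{eq:hyp}, this differs from $h_{t+1}\chi(v)_j^a$ by at most
\[
\varphi(2C_0\log k+2)=\frac{2C_0\log k+2}{T}\sqrt T\le\frac\beta3 .
\]
Adding the three errors proves (d) at time $t+1$. \qed

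\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Fix $D$, $f$ and an oracle, and let $w^\star$ minimize $F$ over $\W$. By first order optimality and the sum rule, there are $g_z\in\partial f(w^\star,z)$ whose mean $g=\E_zg_z$ satisfies $\langle g,w-w^\star\rangle\ge0$ for all $w\in\W$. Following \cite{carmon}, we subtract the linear part of the loss. Let
\[
\phi(w,z)=\big(f(w,z)-f(w^\star,z)-\langle g_z,w-w^\star\rangle\big)+\langle g,w-w^\star\rangle .
\]
For $w\in\W$, the two summands lie in $[0,4]$ and $[0,2]$. So $0\le\phi\le6$, and $\E_z\phi(w,z)=F(w)-F(w^\star)$.

\paragraph{A run with one more example.}
Draw $S^+=(z_1,\dots,z_{m+1})\sim D^{m+1}$. Let $w_t^+$ be the iterates of \eqref{eq:gd} when the sum runs over all $m+1$ examples but is still divided by $m$. Let $\bar w^+=\frac1T\sum_{t=1}^Tw_t^+$. The direction of each step is a subgradient of $\frac{m+1}mF_{S^+}$, which has norm at most $2$, plus centered independent noise. So for $t=1,\dots,T$, adding one step at the end for the analysis,
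\[
\E\|w^+_{t+1}-w^\star\|^2\le\E\|w^+_t-w^\star\|^2-2\eta\,\tfrac{m+1}m\,\E\big[F_{S^+}(w_t^+)-F_{S^+}(w^\star)\big]+\eta^2(4+\sigma^2d).
\]
Summing over $t$, and using $\|w_1^+-w^\star\|\le2$ and convexity,
\[
\E\big[F_{S^+}(\bar w^+)-F_{S^+}(w^\star)\big]\le\frac2{\eta T}+\frac{\eta(4+\sigma^2d)}2 .
\]
Let $\hat g=\frac1{m+1}\sum_{i=1}^{m+1}g_{z_i}$. Then $\E\|\hat g-g\|\le1/\sqrt m$. This run is symmetric in its $m+1$ examples, so
\begin{equation}\label{eq:train}
\E\,\phi(\bar w^+,z_{m+1})=\E\big[F_{S^+}(\bar w^+)-F_{S^+}(w^\star)\big]-\E\langle\hat g-g,\bar w^+-w^\star\rangle\le\eps .
\end{equation}

\paragraph{Change of measure.}
Let $\mathbb P$ be the joint law of $S^+$ and the $T$ noisy gradients of the original algorithm, which ignores $z_{m+1}$. Let $\mathbb Q$ be the same law for the run with $m+1$ examples. In both runs, the averaged iterate $\bar w$ is the same function of the noisy gradients. Put $Y=\phi(\bar w,z_{m+1})/6\in[0,1]$. Then $6\,\E_{\mathbb P}Y$ is the expected excess risk of noisy GD, and $\E_{\mathbb Q}Y\le\eps/6$ by \eqref{eq:train}.

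Given $S^+$ and the previous noisy gradients, the next one is Gaussian with covariance $\sigma^2I_d$ under both laws, and the two means are at distance at most $1/m$. For two such densities $\psi,\psi'$ and any $\alpha>1$,
\[
\int\psi^\alpha(\psi')^{1-\alpha}\le\exp\left(\frac{\alpha(\alpha-1)}{2m^2\sigma^2}\right).
\]
Integrating out the gradients from last to first gives $\E_{\mathbb Q}(d\mathbb P/d\mathbb Q)^\alpha\le e^{\alpha(\alpha-1)\mu^2/2}$.

If $\mu\ge\sqrt{2\ell}$, the first bound of the theorem is $6$, and it holds because $Y\le1$. Otherwise $\eps/6=e^{-\ell}$, and we take $\alpha=\sqrt{2\ell}/\mu>1$. By H\"older's inequality and $Y^{\alpha/(\alpha-1)}\le Y$,
\[
\E_{\mathbb P}Y\le e^{(\alpha-1)\mu^2/2}\,(\E_{\mathbb Q}Y)^{1-1/\alpha}\le\exp\left(\frac{(\alpha-1)\mu^2}2-\ell+\frac\ell\alpha\right)=\exp\left(-\frac{(\sqrt{2\ell}-\mu)^2}2\right).
\]
The second bound of the theorem follows from $\frac12(\sqrt{2\ell}-\mu)_+^2\ge\ell-\mu\sqrt{2\ell}$ and $6e^{-\ell}\le\eps$. \qed

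\section{Proof of \eqref{eq:counts}}\label{app:counts}

Each $m_i$ is binomial with parameters $m$ and $1/m$, so $\E m_i^2\le2$. Markov's inequality gives the first bound.

Let $N$ be the number of absent examples. Then $\E N=k(1-1/m)^m\ge k/4$. Two distinct examples are both absent with probability $(1-2/m)^m\le(1-1/m)^{2m}$. So the covariances of the indicators are nonpositive, and $\mathrm{Var}(N)\le\E N$. By Chebyshev's inequality, $\Pr[N<k/8]\le4/\E N\le16/k$. \qed

\end{document}
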